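# How Many Query Rewrites Does Greedy Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the greedy algorithm of Malekian, Chang, Kumar, and Wang, which selects rewrites for a single query so as to maximize the benefit of the best $d$ ads they reach. We ask how many rewrites it must select, in the worst case, before it is optimal. Although $d$ well-chosen rewrites always suffice, the answer is exactly $\sum_{j=1}^d\lfloor d/j\rfloor$. It becomes exactly $d(d+1)/2$ when the ad slots carry worst-case position weights, and exactly $2^d-1$ when benefits depend arbitrarily on the ad and the slot. For identical slots we also determine, up to an additive $O(d)$, how many rewrites greedy needs to reach a $1-\epsilon$ fraction of the benefit of the best $k\le d$ rewrites. In particular, for small $\epsilon$, $d\ln\ln(1/\epsilon)+O(d)$ rewrites reach a $1-\epsilon$ fraction of the optimum, where submodularity alone gives $d\ln(1/\epsilon)$.

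**Keywords:** Query rewriting, Greedy algorithm, Submodular cover, Position auctions

## 1. INTRODUCTION

A search advertising system expands a query into a short list of rewrites, retrieves the ads that bid on them, and displays the best $d$. Malekian, Chang, Kumar, and Wang [9] formulated the choice of $K$ rewrites as a covering problem. Their Algorithm SINGLE-QUERY-GREEDY repeatedly adds the rewrite with the largest incremental benefit, and is a $(1-1/e)$-approximation.

**When is greedy optimal?** Once $K\ge d$, an optimal solution simply takes one rewrite for each of the best $d$ ads. In discussing their experiments, the authors of [9, Section 6.2.1] observe that greedy is optimal for $K>d$, and they use it as a stand-in for the optimum in that range.

As a worst-case statement this fails. Let $d=3$, and take five rewrites with disjoint sets of ads whose benefits are
$$(5,5,5),\quad(7,7),\quad(8),\quad(8),\quad(8).$$
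Greedy selects them from left to right. Its first four rewrites have benefit 23, while the last three have benefit 24. The early rewrites are wasted because their ads are later pushed off the page. We determine how long this can continue.

**Our contributions.** All our results concern a single query. First, we find the exact worst-case number of rewrites that greedy needs to reach the optimum, in three standard models of ad slots.

| Benefit of ad $a$ in slot $i$ | Rewrites needed | $d=10$ |
|---|---|---|
| $\beta(a)$, as in [9] | $\sum_{j=1}^d\lfloor d/j\rfloor=d\ln d+O(d)$ | 27 |
| $\alpha_i\beta(a)$, worst-case weights $\alpha_i$ | $\sum_{j=1}^d(d-j+1)=d(d+1)/2$ | 55 |
| arbitrary $\beta(a,i)$ | $\sum_{j=1}^d\binom dj=2^d-1$ | 1023 |

The $j$th terms count disjoint blocks of $j$ slots, intervals of $j$ slots, and arbitrary sets of $j$ slots. The upper bounds do not depend on the benefits or on the number of ads or rewrites.

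Second, for identical slots, we determine up to an additive $O(d)$ how long greedy takes to reach a $1-\epsilon$ fraction of the benefit of the best $k$ rewrites, for $k\le d$ and $0\le\epsilon\le1/2$. Two cases stand out.

- For $k=d$ and small $\epsilon$, the answer is
$$d\ln\min\Big\{d,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big\}\pm O(d).$$
Thus the error of greedy decays doubly exponentially in $K/d$.
- For $\epsilon=0$, the answer is $d\ln k\pm O(d)$. With unit benefits, the usual set cover analysis gives $k\ln(d/k)+O(k)$ instead.

### 1.1 Why study the greedy order?

For $K\ge d$ the optimum is easy to compute directly, so our results describe the algorithm and not the complexity of the problem. There are two reasons to want such a description.

(1) Greedy does not consult $K$. It produces one ranked list that is a $(1-1/e)$-approximation wherever it is cut. Our bounds say how much of that list can ever matter.

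(2) For general submodular functions, the length of the list cannot be bounded in terms of the size of an optimal solution. The limit on ad slots makes such a bound possible, and the bound turns out to be very sensitive to the model of the slots.

**Organization.** Section 2 reviews related work and Section 3 sets up the problem. Section 4 proves the exact bound for identical slots, and Section 5 treats approximate targets. Section 6 applies the exact bound to the experiments of [9], and Section 7 concludes. The Appendix treats the other two slot models.

## 2. RELATED WORK

**Query rewriting.** The objective and the algorithm are from [9]. Alaei, Makhdoumi, and Malekian [1] later studied rewriting with advertiser budgets. Position weights are the standard model of [4, 13]. We know of no earlier bound on the length of the greedy list in terms of $d$ alone.

**Submodularity and greedy algorithms.** The analysis of Nemhauser, Wolsey, and Fisher [10] shows that $\lceil k\ln(1/\epsilon)\rceil$ greedy picks reach a $1-\epsilon$ fraction of the value of the best $k$ elements. The closest result on exact termination is Wolsey's theorem on submodular cover [14]. For integer benefits it bounds the length of our list by $d(1+\ln B)$, where $B$ is the largest benefit of one rewrite. This bound grows without limit as benefits are specified more precisely. Slavík [12] gave a tight analysis of greedy for unweighted set cover. Balkanski, Chatzitheodorou, and Sentenac [2] study greedy on random coverage instances.

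**Techniques.** Our lower bounds use phases of decreasing set size, as does Johnson's set cover example [6]. Inequality (5) below is an analogue of the inequality behind Radzik's analysis of the discrete Newton method [11]. Appendix B adapts the linear algebra proof of the skew Bollobás inequality [5, 8]. It represents optimal matchings as degrees of determinants, as in the theory of valuated matroids [3].

## 3. FORMULATION

Fix a query with a finite set $W$ of rewrites. Rewrite $w$ reaches a set $\Gamma(w)$ of ads, and $\Gamma(S)=\bigcup_{w\in S}\Gamma(w)$. There are $d$ slots. The benefit $f(S)$ is the largest total benefit obtained by placing distinct ads of $\Gamma(S)$ in distinct slots. The benefit of ad $a$ in slot $i$ is

- $\beta(a)\ge0$ in the *uniform version*, where $f$ is the max $d$-benefit of [9];
- $\alpha_i\beta(a)$, with $\alpha_1\ge\dots\ge\alpha_d>0$, in the *position version*;
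- an arbitrary $\beta(a,i)\ge0$ in the *assignment version*.

Let $OPT_k=\max_{|S|\le k}f(S)$. Only $d$ ads are shown, so $OPT_d=f(W)$.

> **Algorithm SINGLE-QUERY-GREEDY** [9]
>
> Set $S_0\leftarrow\emptyset$.
> For $t=1,2,\dots$, choose $w_t$ maximizing $f(S_{t-1}\cup\{w_t\})$, breaking ties arbitrarily, and set $S_t\leftarrow S_{t-1}\cup\{w_t\}$.

The *gain* of pick $t$ is $g_t=f(S_t)-f(S_{t-1})$. A pick with positive gain is a *step*.

**Background.** Assignment valuations are non-decreasing and submodular [7], and hence so is $f$ in all three versions. We use two standard consequences [10]:
$$g_1\ge g_2\ge\cdots,\qquad g_{t+1}\ge\frac{OPT_k-f(S_t)}{k}.\tag{1}$$
In particular, $f(S_K)=f(W)$ exactly when $K$ is at least the number of steps.

We add $d$ dummy ads of benefit zero, which are adjacent to every rewrite. This does not change $f$. An ad is *available before step $t$* if it is a dummy or belongs to $\Gamma(S_{t-1})$.

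**Notation.** The following applies to the uniform and position versions. We write $\beta(P)=\sum_{a\in P}\beta(a)$.

- $X_t$ is the set of $d$ ads displayed before step $t$. The set $X_1$ consists of the dummies. The set $X_{t+1}$ consists of the $d$ best ads in $X_t\cup\Gamma(w_t)$, with ties resolved in favor of $X_t$.
- $N_t=X_{t+1}\setminus X_t$ is the set of ads introduced by step $t$, and $j_t=|N_t|\ge1$ is the *size* of the step.
- $\ell_1(t)\le\dots\le\ell_d(t)$ are the values of $\beta$ on $X_t$, and $L_r(t)=\ell_1(t)+\dots+\ell_r(t)$.

Three properties follow from the definition of $X_t$.

**(P1)** Step $t$ removes $j_t$ least beneficial ads of $X_t$, and every ad in $N_t$ has benefit greater than $\ell_{j_t}(t)$.

**(P2)** Each $\ell_r(t)$ is non-decreasing in $t$.

**(P3)** An ad that is available before step $t$ and has benefit greater than $\ell_1(t)$ belongs to $X_t$.

By (P1) and (P3), no ad of $N_t$ is available before step $t$. So the sets $N_t$ are pairwise disjoint, and $N_t\cap X_s=\emptyset$ for $s\le t$.

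## 4. THE EXACT BOUND FOR THE UNIFORM VERSION

We begin with a simple bound that also holds with position weights. We then sharpen it for identical slots and give a matching instance.

### 4.1 Warmup: A quadratic bound

**Lemma 1.** *In the uniform and position versions, at most $d-j+1$ steps have size $j$.*

*Proof.* Let $t$ be the last step of size $j$, and let $s<t$ be another one. Suppose $N_s\cap X_{t+1}=\emptyset$. Then every ad of $N_s$ has benefit at most $\ell_j(t)$, so it is strictly worse than every ad of $N_t$. The display $(X_{s+1}\setminus N_s)\cup N_t$ is therefore better than $X_{s+1}$. Greedy could have obtained it by choosing $w_t$ at step $s$, a contradiction.

Hence each earlier step of size $j$ owns one of the $d-j$ ads in $X_{t+1}\setminus N_t$. □

### 4.2 The divisor bound

Until the Appendix we consider only the uniform version. For a set $P$ of at most $d$ ads, define its *score* at time $t$ by
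$$\sigma_t(P)=\beta(P)-L_{|P|}(t).$$
This is the change in benefit if fresh copies of the ads in $P$ replace the worst $|P|$ displayed ads. By the greedy choice,
$$\sigma_t(N_t)=g_t,\qquad\sigma_t(P)\le g_t\ \text{ whenever }P\subseteq\Gamma(w)\setminus X_t\text{ for some }w.\tag{2}$$
In particular, $\sigma_s(P)\le g_s$ when $P\subseteq N_t$ and $s\le t$.

The main observation is that time favors small sets. By (P2),
$$\text{if }|P|\le|P'|,\text{ then }\sigma_t(P)-\sigma_t(P')\text{ is non-decreasing in }t.\tag{3}$$

For steps $s\le t$, say that $s$ *rivals* $t$ if $\sigma_t(P)\ge g_t$ for some $P\subseteq N_s$.

**Lemma 2.** *Let $s<t$ be steps.*

*(i) If $j_s\le j_t$, then $s$ rivals $t$.*

*(ii) If $s$ rivals $t$, then $N_s\cap X_t$ contains an ad of benefit greater than $\ell_1(t)$.*

*(iii) If $s$ rivals $t$ but does not rival a step $u>t$, then $j_u<d$ and $N_s\cap X_t$ contains $j_u+1$ ads of benefit greater than $\ell_{j_u+1}(t)$.*

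*Proof.* For (i), we have $\sigma_s(N_s)\ge\sigma_s(N_t)$ by (2). Hence $\sigma_t(N_s)\ge\sigma_t(N_t)=g_t$ by (3).

For (ii), take a smallest $P\subseteq N_s$ with $\sigma_t(P)\ge g_t$, and let $r=|P|$. Since $g_t>0$, we have $r\ge1$. Every $a\in P$ has $\beta(a)>\ell_r(t)$, since otherwise deleting $a$ would not lower the score. By (P3), $P\subseteq X_t$.

For (iii), it remains to show $r>j_u$. By (2), $\sigma_t(P)\ge g_t\ge\sigma_t(N_u)$. If $r\le j_u$, then (3) gives $\sigma_u(P)\ge g_u$, so $s$ would rival $u$. □

We now group the steps by working backwards in time.

**Lemma 3.** *Every set $\mathcal T$ of steps can be partitioned into classes $C_1,C_2,\dots$ with the following properties. Let $t_i$ be the last step of $C_i$, let $m_1=1$, and let $m_i=j_{t_{i-1}}+1$ for $i>1$.*

*(i) $m_i\le j_{t_i}$. Thus the intervals $[m_i,j_{t_i}]$ are nonempty and disjoint.*

*(ii) Each $s\in C_i\setminus\{t_i\}$ has at least $m_i$ ads in $X_{t_i}$.*

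*(iii) $|C_i|\le\lfloor d/m_i\rfloor$.*

*Proof.* Let $t_i$ be the last step of $\mathcal T$ not in an earlier class. Let $C_i$ consist of all remaining steps that rival $t_i$, including $t_i$ itself. Continue until no step remains.

For $i>1$, no member of $C_i$ rivals $t_{i-1}$. Lemma 2(i) therefore gives $j_{t_i}>j_{t_{i-1}}$, which proves (i).

By Lemma 2(ii) for $i=1$, and Lemma 2(iii) for $i>1$, each $s\in C_i\setminus\{t_i\}$ has $m_i$ ads in $X_{t_i}$ of benefit greater than $\ell_{m_i}(t_i)$. This proves (ii). These groups of ads are disjoint from one another and from the worst $m_i$ ads of $X_{t_i}$. Hence $(|C_i|-1)m_i+m_i\le d$. □

### 4.3 A matching instance

The construction has two parameters, so that it can be reused in Section 5.

**Lemma 4.** *Let $1\le b\le J\le d$. There is an instance with $OPT_{\lceil d/b\rceil}=d$ on which greedy, under any tie-breaking, has benefit less than $d\big(1-(J+1)^{-J}\big)$ after $\sum_{j=b+1}^J\lfloor d/j\rfloor$ steps. If $b=1$, it then takes $d$ further steps.*

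*Proof.* Call $1-\beta(a)$ the *deficit* of $a$, and let $\delta_j=(J+1)^{j-J-1}$. The dummies have deficit $\delta_{J+1}=1$. For each $j$ with $b<j\le J$, create $\lfloor d/j\rfloor$ rewrites of *type $j$*, each with $j$ private ads of deficit $\delta_j$. Also create $d$ ads of benefit 1, and divide them among $\lceil d/b\rceil$ rewrites with at most $b$ each.

We claim that greedy exhausts the types $J,J-1,\dots,b+1$ in this order. Suppose it has done so up to a point where a rewrite of type $j$ is next. At most $d-j$ ads of type $j$ are displayed. So the displayed deficits $D_1\ge\dots\ge D_d$ satisfy $D_j\ge\delta_{j+1}>j\delta_j$. A new rewrite of type $j$ gains
$$D_1+\dots+D_j-j\delta_j>D_1+\dots+D_{j-1}.$$
An unchosen rewrite of any other kind has at most $j-1$ non-dummy ads, so it gains at most the right-hand side. This proves the claim.

After these steps every displayed deficit is at least $\delta_{b+1}>(J+1)^{-J}$. If $b=1$, each of the $d$ ads of benefit 1 still needs a step of its own. □

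**Theorem 5.** *In the uniform version, the maximum number of steps of Algorithm* SINGLE-QUERY-GREEDY *is exactly $\sum_{j=1}^d\lfloor d/j\rfloor$.*

*Proof.* Apply Lemma 3 to the set of all steps. The $m_i$ are distinct integers in $[1,d]$, which gives the upper bound. Lemma 4 with $b=1$ and $J=d$ attains it. □

## 5. BOUNDS FOR APPROXIMATE TARGETS

Let $K(k,d,\epsilon)$ be the least $K$ such that $f(S_K)\ge(1-\epsilon)OPT_k$ in every run on every instance of the uniform version with $d$ slots. Write $\ln^+x=\max\{\ln x,0\}$.

**Theorem 6.** *Let $1\le k\le d$ and $0\le\epsilon\le1/2$. Let $J$ be the largest integer in $[1,d]$ with $\epsilon(J+1)^J\le1$. Then*
$$-3d\ \le\ K(k,d,\epsilon)-d\ln^+\frac{kJ}{d}\ \le\ 18d.$$

For $\epsilon=0$ we have $J=d$. For $0<\epsilon\le1/16$, $J$ is within a constant factor of $\min\{d,\ln(1/\epsilon)/\ln\ln(1/\epsilon)\}$. This gives the two cases stated in the introduction.

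We count small and large steps separately.

### 5.1 Small steps

**Lemma 7.** *Suppose $f(S_n)<OPT_k$. At most $d\ln^+(kJ/d)+6d$ of the steps $1,\dots,n$ have size at most $J$.*

*Proof.* By (1), pick $n+1$ is a step. Put $Z=X_{n+1}$, $\tau=\ell_1(n+1)$, and $g=g_{n+1}>0$. Let $O$ be a set of $d$ ads, reached by $k$ rewrites, with $\beta(O)=OPT_k>\beta(Z)$.

At most $2d$ steps introduce an ad of $Z\cup O$. Discard them. Each remaining step $t\le n$ introduces only ads of benefit at most $\tau$, by (P3). Call it *shallow* if $j_t\tau-\beta(N_t)<g$, and *deep* otherwise.

*There are at most $d$ shallow steps.* Let $t$ be the last one and let $s<t$ be another. Suppose all ads of $N_s$ have benefit at most $\ell_1(t)$. By Lemma 2(i) and (ii), $j_s>j_t$. Therefore
$$j_s\tau-\beta(N_s)\ge j_s(\tau-\ell_1(t))\ge j_t(\tau-\ell_1(t))\ge g_t\ge g,$$
a contradiction. So $s$ owns one of the at most $d-1$ ads of $X_t$ with benefit greater than $\ell_1(t)$.

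*Every deep step $t$ satisfies $|O\setminus X_t|<2kj_t$.* Suppose not. Put $j=j_t$ and $\mu=\beta(N_t)/j$, so that $\mu\le\tau-g/j$. Partition $O\setminus X_t$ into $k$ parts, each reached by one rewrite. By (2), each part has fewer than $j$ ads of benefit greater than $\mu$. So at least $kj$ ads of $O$ have benefit at most $\tau-g/j$. These ads lie outside $Z$.

Let $\Lambda=L_j(n+1)-j\tau$. By (P3), an ad of $O\setminus Z$ with benefit greater than $\tau$ is unavailable before step $n+1$, so it lies in one of the parts. Let $P$ be the set of such ads in one part. Then $|P|<j$, and (2) at time $n+1$ gives $\beta(P)-|P|\tau\le g+\Lambda$. Consequently,
$$\sum_{a\in O\setminus Z}(\beta(a)-\tau)\le k(g+\Lambda)-kj\cdot\frac gj=k\Lambda.$$
On the other hand, $|Z\setminus O|=|O\setminus Z|\ge kj$. The terms $\beta(a)-\tau$ are nonnegative on $Z$, and any $j$ of them sum to at least $\Lambda$. So $\sum_{a\in Z\setminus O}(\beta(a)-\tau)\ge k\Lambda$. This yields $\beta(O)\le\beta(Z)$, a contradiction.

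Now apply Lemma 3 to the deep steps of size at most $J$. They introduce no ad of $O$, so
$$(|C_i|-1)m_i\le|X_{t_i}\setminus O|=|O\setminus X_{t_i}|<2kj_{t_i}.$$
With Lemma 3(i) and (iii), this gives
$$|C_i|\le\frac{\min\{d,3kj_{t_i}\}}{m_i}\le\sum_{j=m_i}^{j_{t_i}}\min\Big\{\frac dj,3k\Big\}.$$
For the second inequality, each term is at least $\min\{d,3kj_{t_i}\}/j_{t_i}$, and there are $j_{t_i}-m_i+1\ge j_{t_i}/m_i$ terms.

The ranges of summation are disjoint. So the number of these deep steps is at most
$$\int_0^J\min\{d/x,3k\}\,dx\le d+d\ln^+\frac{3kJ}{d}.$$
Adding the at most $3d$ discarded or shallow steps proves the lemma. □

### 5.2 Large steps

**Lemma 8.** *Let $m\ge2$ be an integer and $(m+1)^{-m}<\epsilon<1$. Suppose $f(S_n)<(1-\epsilon)OPT_k$, where $k\le d$. At most $11d$ of the steps $1,\dots,n$ have size at least $m$.*

*Proof.* Discard the first $d$ steps. By (1), every step $t$ with $d<t\le n$ satisfies
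$$\epsilon\,OPT_k/d<g_t\le f(S_d)/d<OPT_k/d.$$
Thus $g_t>\epsilon g_s$ for any two remaining steps $s,t$.

We treat the remaining steps of size at least $m^2$ and those of size in $[m,m^2)$ as two groups. Consider a nonempty group, and let $h$ be its lower size limit, $m^2$ or $m$. Let $u$ be its last step and $\tau=\ell_{j_u}(u)$. Call a step of the group *low* if all its ads have benefit at most $\tau$. Any other step of the group, including $u$, owns an ad of $X_{u+1}$, so there are at most $d$ of those.

Every ad of $N_u$ has benefit greater than $\tau$. So for a low step $t$, (2) gives
$$g_t>r\tau-L_r(t)\qquad(1\le r\le h).\tag{4}$$

*Sizes at least $m^2$.* Let $\Phi(t)=\sum_{a\in X_t}\max\{\tau-\beta(a),0\}$. This potential never increases, and a low step decreases it by exactly its gain. By (4), that gain is at least the sum of the $h$ largest terms of $\Phi(t)$. Hence $g_t\ge(h/d)\Phi(t)$.

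Let $p_1<\dots<p_q$ be the low steps, and suppose $q\ge d$. Then
$$e^{-h(q-d)/d}\,\Phi(p_1)\ge\Phi(p_{q-d+1})\ge\sum_{i=q-d+1}^qg_{p_i}>d\epsilon g_{p_1}\ge\epsilon\,\Phi(p_1).$$
Since $\ln(1/\epsilon)<m\ln(m+1)\le h$, we get $q\le2d$. This group has at most $3d$ steps.

*Sizes in $[m,m^2)$.* For a low step $t$, let $\mu_t=L_{j_t}(t)/j_t$ be the average benefit of the ads it removes. Since $L_m(t)\le m\mu_t$, (4) gives $\tau-\mu_t<g_t/m$. Say that $t$ *absorbs* a low step $s<t$ if

(a) $j_s\le j_t$, or

(b) $\beta(N_s)-j_s\mu_t>g_t/2$.

We first count the absorbed steps. No low step rivals $u$, because any subset of its ads has score at most $j_u\tau-L_{j_u}(u)<g_u$ at time $u$. In case (a), Lemma 2(i) and (iii) therefore give $s$ at least $m$ ads in $X_t$, outside its worst $m$. There are at most $d/m-1$ such steps.

In case (b), each ad of $N_s$ exceeds $\mu_t$ by less than $g_t/m$. So more than $m/2$ of them exceed $\mu_t$, and these lie in $X_t$ by (P3). There are at most $2d/m$ such steps. In all, $t$ absorbs at most $3d/m-1$ steps.

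Next suppose that $t$ does not absorb the low step $s<t$. Then $j_s>j_t$, so $L_{j_t}(s)\le j_t\mu_s$, and (2) gives
$$g_s\ge\sigma_s(N_t)\ge g_t+j_t(\mu_t-\mu_s).$$
The failure of (b) gives $j_s(\mu_t-\mu_s)\ge g_s-g_t/2$. Together these imply $g_s\ge g_t/2+(j_t/j_s)g_s$, that is,
$$\frac{g_t}{g_s}\le2\Big(1-\frac{j_t}{j_s}\Big)\le2\ln\frac{j_s}{j_t}.\tag{5}$$

Let $p_0$ be the last low step. Let $p_{i+1}$ be the last low step before $p_i$ that $p_i$ does not absorb, and suppose the sequence ends at $p_q$. Every low step is some $p_i$ or is absorbed by one. So there are at most $(q+1)\,3d/m$ low steps.

Suppose $q\ge2m$. Multiply (5) along the sequence. The logarithms sum to less than $\ln m$, so the inequality of arithmetic and geometric means gives
$$\epsilon<\frac{g_{p_0}}{g_{p_q}}\le\Big(\frac{2\ln m}{q}\Big)^q\le\Big(\frac{\ln m}{m}\Big)^{2m}\le(m+1)^{-m}.$$
The last inequality uses $\ln m\le(m-1)/\sqrt m\le m/\sqrt{m+1}$. This contradicts the hypothesis. Hence $q+1\le2m$, and there are at most $6d$ low steps. This group has at most $7d$ steps.

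The total is at most $d+3d+7d=11d$. □

*Proof of Theorem 6.* Suppose $f(S_n)<(1-\epsilon)OPT_k$. By (1), the first $n$ picks are steps. Lemma 7 counts those of size at most $J$. Larger steps exist only if $J<d$, and then Lemma 8 applies with $m=J+1$. So $n\le d\ln^+(kJ/d)+17d$, which gives the upper bound.

For the lower bound, let $b=\lceil d/k\rceil$. If $J\le b$, then $kJ/d<2$ and there is nothing to prove. Otherwise use Lemma 4. Its instance has $OPT_k=d$, and $\epsilon\le(J+1)^{-J}$. Since $b+1\le3d/k$,
$$K(k,d,\epsilon)>\sum_{j=b+1}^J\Big\lfloor\frac dj\Big\rfloor\ge d\ln\frac{J+1}{b+1}-d\ge d\ln\frac{kJ}{d}-3d.\qquad\square$$

## 6. CONSEQUENCES FOR THE EXPERIMENTS

The experiments of [9] use $K\in\{1,2,4,\dots,128\}$ and five values of $d$. For these values, Theorem 5 gives the following thresholds.

| $d$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Least $K$ guaranteeing $f(S_K)=f(W)$ | 3 | 8 | 14 | 20 | 27 |

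The condition $K>d$ guarantees optimality only for $d\le2$. Even so, all but three of the settings with $K>d$ in [9, Table 2] meet the threshold, and in those settings greedy is optimal on any data. The exceptions are $(K,d)=(8,6)$, $(16,8)$, and $(16,10)$, where optimality depends on the instance.

## 7. CONCLUSIONS

We have determined the exact worst-case length of the greedy rewrite list for a single query in three slot models. For identical slots we have also determined, up to $O(d)$ rewrites, how fast the list approaches its target. The lower bound for the position version uses very rapidly decreasing slot weights. The exact answer for a prescribed sequence of weights, such as a geometric one, remains open.

## APPENDIX

## A. THE POSITION VERSION

With suitable slot weights, the warmup bound is tight.

**Theorem 9.** *In the position version, the maximum number of steps, over all instances and all slot weights, is exactly $d(d+1)/2$.*

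*Proof.* The upper bound follows from Lemma 1.

For the lower bound we compute gains level by level. Set $\alpha_i=0$ for $i>d$. Suppose that $n(v)$ available ads have $\beta(a)>v$, and that a rewrite supplies $p(v)$ new ads with $\beta(a)>v$. Then its gain is
$$\int_0^\infty\big(\alpha_{n(v)+1}+\dots+\alpha_{n(v)+p(v)}\big)\,dv.\tag{6}$$

*The instance.* Let $M_{d+1}=4d$, and put $M_r=M_{r+1}^4$ and $\alpha_r=M_r$ for $1\le r\le d$. Define
$$y_r=M_1-M_{r+1}\quad(0\le r\le d),\qquad x_r=M_1+\sum_{i=r}^d\frac1{M_{i+1}}\quad(1\le r\le d).$$
Thus $0=y_0<y_1<\dots<y_d<x_d<\dots<x_1<M_1+1$.

Choose increasing affine maps $\varphi_d,\dots,\varphi_1$ such that $\varphi_d$ is the identity and $\varphi_{j-1}(0)=\varphi_j(x_1)$. Let their slopes decrease fast enough that
$$\varphi_i(x_1)\le\varphi_j\Big(x_1+\frac1{dM_1}\Big)\qquad\text{for all }i<j.$$
For $1\le j\le d$ and $1\le r\le d-j+1$, rewrite $(j,r)$ has one private ad of benefit $\varphi_j(x_r)$ and $j-1$ private ads of benefit $\varphi_j(y_r)$.

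*The run.* We claim that greedy picks all these rewrites, in decreasing order of $j$ and then in increasing order of $r$. Suppose $(j,r)$ is next. Measure levels through $\varphi_j^{-1}$, which scales all gains equally. The dummies and the ads of rewrites with larger $j$ lie at or below 0. Therefore

- $n(v)=r-1$ on $(y_{r-1},x_r)$;
- $n(v)=i$ on $(x_{i+1},x_i)$ for $i<r$;
- $n(v)=0$ above $x_1$.

In particular, $(j,r)$ has positive gain. Write $M=M_{r+1}$. We use (6) to compare $(j,r)$ with each other unchosen rewrite.

Consider $(j,r')$ with $r'>r$. It has an advantage only on $(y_r,y_{r'})$. This interval has length at most $M$, and the extra ads occupy slots after slot $r$, so the advantage is at most $dM^2$. On $(x_{r+1},x_r)$ it loses $\alpha_r/M=M^3>dM^2$.

Now consider a rewrite $(j',r')$ with $j'<j$. It has at most $j-1$ new ads, all at level at most $x_1+1/(dM_1)$. It has no advantage below $y_r$. On $(y_{r-1},y_r)$ it loses at least $\alpha_{r+j-1}(y_r-y_{r-1})\ge M^4-M$, since $r+j-1\le d$. Its advantage is at most $dM(M+1)$ on $(y_r,x_r)$, at most $d$ on each $(x_{i+1},x_i)$ with $i<r$, and at most 1 above $x_1$. The total is at most $2dM^2+d^2+1<M^4-M$.

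So greedy picks $(j,r)$, and all $d(d+1)/2$ picks are steps. □

## B. THE ASSIGNMENT VERSION

Here the ads have no common ranking, and we replace the counting argument by a dimension argument.

**Theorem 10.** *In the assignment version, the maximum number of steps is exactly $2^d-1$.*

*Proof. Upper bound.* After step $t$, choose any optimal display of $d$ available ads, allowing dummies. Write it as $N_t\cup U_t$, where $U_t$ consists of those of its ads that were available before step $t$, and $N_t\subseteq\Gamma(w_t)$ is the rest. Since the gain is positive, $N_t\ne\emptyset$. It suffices to show that at most $\binom dj$ steps have $|N_t|=j$.

Choose real numbers $c_{a,i}$ that are algebraically independent over $\mathbb Q$. For $z>0$, give ad $a$ the vector
$$v_a(z)=\big(c_{a,i}\,z^{\beta(a,i)}\big)_{i=1}^d.$$
The determinant of the vectors of $d$ distinct ads has one term for each assignment of these ads to the slots, and no terms cancel. As $z\to\infty$, it is therefore asymptotic to a nonzero constant times $z^F$, where $F$ is the benefit of the best assignment.

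Fix an order on the ads. For steps $s,t$ with $|N_s|=|N_t|=j$, let $H_{ts}(z)$ be the determinant of the vectors of $N_t$ followed by those of $U_s$. It is zero if the two sets meet. Laplace expansion writes $H_{ts}$ as an inner product of two vectors of length $\binom dj$, one depending only on $t$ and the other only on $s$. So the matrix $H(z)$ has rank at most $\binom dj$.

Divide column $s$ by $z^{f(S_s)}$ and let $z\to\infty$.

- For $t=s$, the entry tends to a nonzero constant.
- For $t>s$, the ads of $N_t\cup U_s$ are reached by $S_{s-1}\cup\{w_t\}$. By the greedy choice their benefit is at most $f(S_s)$, so the entry has a finite limit.
- For $t<s$, these ads were available before step $s$. Their benefit is at most $f(S_{s-1})<f(S_s)$, so the entry tends to zero.

The limit is triangular with a nonzero diagonal. Hence $H(z)$ is nonsingular for large $z$, and it has at most $\binom dj$ rows.

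*Lower bound.* Let $n=2^d-1$ and $\lambda=1/(3d)$. List the nonempty sets of slots as $I_0,\dots,I_{n-1}$ in non-increasing order of size. Then $I_0$ contains every slot, and $I_t\not\subseteq I_u$ for $t<u$.

Rewrite $t$ has one private ad for each $i\in I_t$. This ad has benefit zero outside slot $i$. In slot $i$ it has benefit $1-\lambda^u$, where $u$ is the next index after $t$ with $i\in I_u$, or $u=n$ if there is none.

Suppose greedy has picked rewrites $0,\dots,t-1$. The benefit in slot $i$ falls short of 1 by exactly $\lambda^t$ if $i\in I_t$, and by at most $\lambda^{t+1}$ otherwise. So rewrite $t$ gains at least $|I_t|\lambda^t-d\lambda^{t+1}>0$. Every later rewrite misses a slot of $I_t$, and gains at most $(|I_t|-1)\lambda^t+d\lambda^{t+1}$, which is smaller. Thus greedy picks rewrite $t$, and it takes $n$ steps in all. □
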